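# Sharp limits of approximately injective aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregation function is $\delta$-injective if its output determines a multiset up to moving each element by at most $\delta$. We study how many outputs this takes. For sums of continuous features on a path-connected domain $D\subset\mathbb R^d$, we prove the lower bound $(2/\delta)^d\operatorname{vol}(D)/\operatorname{vol}(B)$, where $B$ is the unit ball of an arbitrary norm. This is $4^d$ times the bound proposed by Seo, Loukas and Perraudin. It is attained on cubes and is tight up to a polynomial factor on Euclidean balls. We then allow $r$ successive rounds of summation on the Euclidean unit ball. The required width is exponential in $d$ when $\delta<\sqrt{2+2/r}$ and polynomial when $\delta>\sqrt{2+2/r}$. Hence every additional round of pooling can save an exponential amount of width.

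## 1 Introduction

Neural networks for sets and graphs summarize a multiset of feature vectors by one vector, most often by summing a function of its elements [2, 3]. Multisets with the same summary cannot be told apart afterwards, so one would like to know how long a faithful summary must be.

Seo, Loukas and Perraudin [1] posed this question at a fixed precision $\delta$, with no restriction on cardinality. Their Theorem 2.1 asserts that a $\delta$-injective aggregation function with $m$ computable real outputs satisfies

$$m\ \ge\ \Big(\frac1{2\delta}\Big)^d\,\frac{\operatorname{vol}(D)}{\operatorname{vol}(B)}. \tag{1}$$

As we explain in Section 2, this assertion needs an additional hypothesis, such as continuity. It then remains to find the correct bound, and to decide whether it depends on the use of a sum.

Our first contribution is the sharp bound for a single sum: $2\delta$ in (1) can be replaced by $\delta/2$. The packing argument behind (1) cannot prove this. On the Euclidean unit ball with $\sqrt2<\delta<2$, only boundedly many points can be $\delta$-separated, yet our bound is exponential. The proof rests on an isodiametric inequality for matrix rank.

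Our second contribution concerns networks that pool $r$ times and broadcast each result back to the elements. We locate, for every $r$, the precision at which their width changes from exponential to polynomial. This gives an exponential separation between $r$ and $r+1$ rounds for arbitrary continuous features. It also shows that, among all continuous aggregation functions on the unit ball, the threshold for the curse of dimensionality is $\delta=\sqrt2$.

### 1.1 Our results in relation to the literature

One group of works fixes the cardinality $n$ and asks for exact injectivity or universality. Wagstaff et al. [4, 5] stressed the role of continuity and gave topological lower bounds. Amir et al. [6] showed that $2nd+1$ continuous features suffice for injectivity, and Syed, Nambiar and Siegel [7] give recent lower bounds for Deep Sets and Janossy pooling. These results do not determine the cost of a fixed precision. Zweig and Bruna [8] separated one round of sum pooling exponentially from pairwise pooling, assuming analytic activations. Their separation holds for $L_2$ approximation. Ours concerns discrimination and exact representation, assumes only continuity, and holds between any two consecutive numbers of rounds.

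A second group studies minrank [9], the least rank of a matrix with nonzero diagonal and prescribed zeros. We use the standard method of multiplying entrywise by a low-rank matrix with complementary zeros [10]. The closest earlier result is due to Haviv [11], who obtained in this way minrank bounds exponential in the dimension for generalized Kneser graphs. Our Theorem 2.2 gives the full volume ratio for every norm. Its proof combines Bernstein's theorem [12] with a halving argument that Bernardi and Ranestad [13] used for cactus rank; see also [14].

Other borrowed ideas are credited where they are used. We know of no earlier version of Theorems 2.1, 2.2, 3.1 or 3.2.

**Notation.** The domain $D\subset\mathbb R^d$ is compact, $B$ is the unit ball of a norm $\|\cdot\|$, and $\delta>0$. Multisets $\mathcal X,\mathcal Y$ are finite and have their elements in $D$. We write $A^\delta$ for the set of points within distance at most $\delta$ of a finite set $A$. All measures are finitely supported, and are nonnegative unless called signed. We identify a multiset with its counting measure, write $1_A$ for unit mass on each point of $A$, and put $\mu[u]=\sum_x\mu(x)u(x)$.

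## 2 The width of a single sum

We use the following reading of Definition 2.3 in [1].

**Definition 2.1.** Two multisets are *$\delta$-close* if some bijection between them moves each element by at most $\delta$. An aggregation function $\mathtt f$ is *$\delta$-injective* if $\mathtt f(\mathcal X)=\mathtt f(\mathcal Y)$ implies that $\mathcal X$ and $\mathcal Y$ are $\delta$-close.

Computability of the outputs does not imply (1). Partition $D$ into finitely many cells of diameter at most $\delta$, and let $\varphi$ be the logarithm of the $i$-th prime on the $i$-th cell. The single computable number $\sum_{x\in\mathcal X}\varphi(x)$ determines all cell counts. Encodings of this kind are well known [2, 4]. The counting step in [1] fails because $\mathbb N^m$ and $\mathbb N$ have the same cardinality.

### 2.1 A sharp curse of dimensionality

The feature in this example is both discontinuous and irrational. Excluding either property restores the curse.

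**Theorem 2.1.** Let $\varphi:D\to\mathbb R^m$. Assume that either

1. $\varphi$ is continuous and $D$ is path-connected, or
2. $\varphi$ takes values in $\mathbb Q^m$.

If $\mathcal X\mapsto\sum_{x\in\mathcal X}\varphi(x)$ is $\delta$-injective, then

$$m\ \ge\ \Big(\frac2\delta\Big)^d\,\frac{\operatorname{vol}(D)}{\operatorname{vol}(B)}. \tag{2}$$

Proofs are given in the appendices. The first case covers perceptrons of any size with continuous activations. The second covers floating-point features summed exactly, as well as the projective histograms of [1] with uniform kernels.

We deduce the theorem from an inequality about matrices. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices.

**Theorem 2.2.** Let $M:D\times D\to\mathbb C$ satisfy $M(x,x)\ne0$ for all $x$, and $M(x,y)=0$ whenever $\|x-y\|>\delta$. Then

$$\operatorname{rank}M\ \ge\ \frac{\operatorname{vol}(D)}{\operatorname{vol}(\frac\delta2B)}.$$

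For the all-ones matrix on a set of diameter $\delta$, this is the classical isodiametric inequality.

### 2.2 Aggregation functions that meet the bound

A soft histogram is essentially the best single sum.

**Proposition 2.1.** If $D$ is covered by $m$ relatively open sets of diameter at most $\delta$, then some continuous $\varphi:D\to\mathbb R^m$ has a $\delta$-injective sum.

**Cubes.** For $D=[0,1]^d$ and the $\ell_\infty$-norm, (2) reads $m\ge\delta^{-d}$. If $t$ is an integer and $\delta$ is slightly larger than $1/t$, the optimal width is exactly $t^d$. Thus (2) cannot be multiplied by any constant greater than one.

**Euclidean balls.** Rogers [15] showed that a Euclidean ball of radius $R>1$ can be covered by $O(d^{5/2}R^d)$ unit balls. For the unit ball and every $0<\delta<2$, the optimal width therefore satisfies

$$(2/\delta)^d\ \le\ m\ \le\ O(d^{5/2})\,(2/\delta)^d .$$

**Other norms.** For a convex body $D$, the covering bound of Rogers and Zong [16] shows that (2) is tight within a factor $O(d\log d)$ as $\delta\to0$.

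## 3 The width of repeated sums

In this section $D$ is the Euclidean unit ball, with the Euclidean norm.

**Definition 3.1.** An *$r$-round aggregation function* outputs $(z_1,\dots,z_r)$, where

$$z_j=\sum_{x\in\mathcal X}\varphi_j(x;z_1,\dots,z_{j-1})\in\mathbb R^{m_j}$$

and each $\varphi_j$ is continuous in $x$. Its *width* is $m=m_1+\dots+m_r$. It is *jointly continuous* if each $\varphi_j$ is continuous in all its arguments together.

Up to a final readout, this includes every network that alternates continuous element-wise layers with $r$ global sum poolings.

### 3.1 A threshold for every number of rounds

Let

$$\delta_r=\sqrt{2+2/r},$$

the edge length of a regular simplex with $r+1$ vertices and circumradius one.

**Theorem 3.1.** Let $d\ge r\ge1$, $0<\delta<\delta_r$ and $\gamma=1-\delta^2/\delta_r^2$. Every $\delta$-injective $r$-round aggregation function satisfies

$$m+1\ \ge\ \frac1{2r}\exp\Big(\frac{\gamma^2\lfloor d/r\rfloor}{2}\Big).$$

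It is enough to assume $\delta$-injectivity on multisets of one cardinality $n\ge C_r^{\,d}$, where $C_r$ depends only on $r$.

**Theorem 3.2.** If $\delta>\delta_r$, there is a jointly continuous, $\delta$-injective $r$-round aggregation function of width $O_{r,\delta}(d^{2r-2})$.

For $r\ge2$, $\delta_r<\delta<\delta_{r-1}$ and large $d$, the largest set in $D$ with pairwise distances above $\delta$ has exactly $r$ points. In this range the packing number is therefore the least number of *rounds* that permits polynomial width.

**Corollary 3.1.** For every fixed $r$, some jointly continuous $(r+1)$-round aggregation function $\mathtt f$ of width $O_r(d^{2r})$ has the following property. If $\mathtt f=h\circ\mathtt g$, where $h$ is arbitrary and $\mathtt g$ has $r$ rounds, then $\mathtt g$ has width $e^{\Omega_r(d)}$.

Indeed, choose $\delta_{r+1}<\delta<\delta_r$ and take $\mathtt f$ from Theorem 3.2. Any such $\mathtt g$ is $\delta$-injective, so Theorem 3.1 applies.

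Extra rounds also help at fine precision. The next bound shows that two rounds beat (2) exponentially for every $\delta\le\sqrt3$. Theorem 3.2 does the same for $\sqrt3<\delta<2$.

**Corollary 3.2.** For fixed $r$ and $0<\delta\le\delta_r$, width $(\delta_r/\delta+o(1))^d$ suffices for a jointly continuous, $\delta$-injective $r$-round aggregation function as $d\to\infty$.

### 3.2 Further considerations

**General continuous aggregation.** Below $\lim_r\delta_r=\sqrt2$, no continuous architecture avoids exponential width. This follows from a Borsuk–Ulam argument of the kind used in [5].

**Proposition 3.1.** Suppose $D$ contains $q$ points at pairwise distances greater than $\delta$, and let $n\ge2q$. Every continuous $\delta$-injective map from $n$-element multisets to $\mathbb R^m$ has $m\ge q-1$. For $\delta<\sqrt2$ one can take $q\ge\exp\big((1-\delta^2/2)^2d/2\big)$.

**Cardinality.** Since $2nd+1$ features suffice at cardinality $n$ [6], the exponentially large multisets in Theorem 3.1 are unavoidable.

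**Computation.** Theorem 3.2 bounds the number of pooled real values. It does not bound the cost of evaluating the features or their sensitivity to rounding. The lower bounds hold even with exact real arithmetic.

## 4 Conclusion

A single continuous sum needs at least as many outputs as the volume of the domain divided by that of a ball of diameter $\delta$, and a soft histogram nearly achieves this. Repeated pooling does exponentially better, with a threshold at $\sqrt{2+2/r}$ for $r$ rounds. We have not determined the width at the thresholds themselves for $r\ge2$, or the optimal exponential rate below them.

## A Proof of Theorem 2.2

We use Bernstein's theorem [12] in the following form. Let $f_1,\dots,f_d$ be Laurent polynomials with exponents in lattice polytopes $P_1,\dots,P_d$. Their isolated common zeros in $(\mathbb C^*)^d$, counted with multiplicity, number at most the mixed volume $\mathrm{MV}(P_1,\dots,P_d)$. For generic coefficients there are exactly that many zeros, all simple. The normalization is $\mathrm{MV}(P,\dots,P)=d!\operatorname{vol}(P)$.

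**Lemma A.1.** Let $P\ni0$ be a $d$-dimensional lattice polytope and let $s\ge1$ be an integer. There is a function $g:\mathbb Z^d\to\mathbb C$ with $g(0)=1$ that vanishes at all other lattice points of $2sP$ and satisfies

$$\operatorname{rank}\big(g(b-a)\big)_{a,b\in\mathbb Z^d}\ \le\ 2\,d!\operatorname{vol}(P)\binom{s+d}{d}.$$

*Proof.* Let $R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$, and let $L\subset R$ consist of the polynomials with exponents in $2sP$. Choose generic $f_1,\dots,f_d$ with exponents in $P$. Their common zeros form a set $Z$ of $N=d!\operatorname{vol}(P)$ points, and $w=(f_1,\dots,f_d)$ is a local coordinate system at each of them. Write $\mathfrak m_\zeta\subset R$ for the maximal ideal of $\zeta\in Z$.

We claim that every nonzero $h\in L$ satisfies

$$\sum_{\zeta\in Z}\operatorname{ord}_\zeta h\le2sN. \tag{3}$$

Make a generic invertible linear change of the $f_i$. Then, at every $\zeta\in Z$, the lowest homogeneous part of $h$ in the coordinates $w$ is nonzero at $(0,\dots,0,1)$. Hence $\mathbb C[[w]]/(w_1,\dots,w_{d-1},h)$ has dimension $\operatorname{ord}_\zeta h$. When this order is positive, $\zeta$ is an isolated zero of $f_1,\dots,f_{d-1},h$ with that multiplicity. Since $\mathrm{MV}(P,\dots,P,2sP)=2sN$, Bernstein's theorem gives (3).

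By (3), the natural map $L\to\bigoplus_{\zeta\in Z}R/\mathfrak m_\zeta^{2s+1}$ is injective. The functional on $L$ that extracts the constant coefficient is therefore the restriction of some $\lambda=\sum_\zeta\lambda_\zeta$, where $\lambda_\zeta:R\to\mathbb C$ is linear and vanishes on $\mathfrak m_\zeta^{2s+1}$. The function $g(a)=\lambda(z^a)$ has the required values.

The bilinear form $(h,h')\mapsto\lambda_\zeta(hh')$ vanishes when both arguments lie in $\mathfrak m_\zeta^{s+1}$. That subspace has codimension $c=\binom{s+d}d$. In an adapted basis the matrix of the form is supported on $c$ rows and $c$ columns, so its rank is at most $2c$. Summing over $\zeta$ and using $g(b-a)=\lambda(z^{-a}z^b)$ proves the lemma. ∎

Fix $\varepsilon>0$. Choose a lattice polytope $P$ and a positive integer $t$ such that

$$\delta B\subset P/t,\qquad\operatorname{vol}(P/t)\le(1+\varepsilon)\operatorname{vol}(\delta B).$$

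By averaging, some translate of the lattice $\mathbb Z^d/(2st)$ meets $D$ in a set $X$ with $|X|\ge(2st)^d\operatorname{vol}(D)$. On $X\times X$ define $G(x,y)=g(2st(y-x))$.

If $0<\|x-y\|\le\delta$ then $G(x,y)=0$, and if $\|x-y\|>\delta$ then $M(x,y)=0$. The entrywise product of $M$ and $G$ is thus an invertible diagonal matrix. It is a submatrix of $M\otimes G$, so

$$\operatorname{rank}M\ \ge\ \frac{|X|}{\operatorname{rank}G}\ \ge\ \frac{(2st)^d\operatorname{vol}(D)}{2\,d!\operatorname{vol}(P)\binom{s+d}d}.$$

Letting $s\to\infty$ and then $\varepsilon\to0$ gives $\operatorname{rank}M\ge V/2$, where $V=\operatorname{vol}(D)/\operatorname{vol}(\frac\delta2B)$.

To remove the factor $1/2$, apply this bound to $M^{\otimes k}$ on $D^k\subset\mathbb R^{dk}$, using the norm with unit ball $B^k$. We obtain $(\operatorname{rank}M)^k\ge V^k/2$. Take $k$-th roots and let $k\to\infty$. ∎

## B Proofs of Theorem 2.1 and Proposition 3.1

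We first show how to replace real weights by integer multiplicities without changing a sum. Topological rounding of this kind goes back to the theory of designs [17, 18]. We need a version that also controls where the points lie.

**Continuous rounding.** Let $D$ be path-connected, let $Y=\{y_1,\dots,y_q\}\subset D$, and fix a path $\Gamma:[1,q]\to D$ with $\Gamma(i)=y_i$. For a measure $w$ on $Y$ of integer mass $n$, let $I_w:(0,n]\to\{1,\dots,q\}$ be the nondecreasing step function that equals $i$ on an interval of length $w(y_i)$. Define the multiset

$$\mathcal R(w)=\Big\{\Gamma\Big(\int_{j-1}^jI_w\Big):j=1,\dots,n\Big\}.$$

Its elements depend continuously on $w$. At most $q-1$ of the intervals $(j-1,j)$ contain a jump of $I_w$. Each other interval contributes the same unit point mass to $w$ and to $\mathcal R(w)$. Consequently, all but at most $q-1$ elements of $\mathcal R(w)$ lie in the support of $w$, and

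$$\|\mathcal R(w)-w\|_1\le2q. \tag{4}$$

Now let $u$ be a continuous map on $D$ with at most $k$ coordinates, the first of which is identically one. A *spanner* for $u$ is a set $F\subset D$ such that the vectors $u(b)$, $b\in F$, are linearly independent and every $u(x)$ is a combination of them with coefficients in $[-1,1]$. To find one, choose a basis of $\operatorname{span}u(D)$ from $u(D)$ with maximal absolute determinant and apply Cramer's rule. Note that $|F|\le k$.

**Lemma B.1.** Let $F$ be a spanner for $u$. Let $\mu$ be a measure of integer mass, supported on at most $q$ points of $D$, with $\mu\ge2q\,1_F$. Then some multiset $\mathcal X$ satisfies

$$\mathcal X[u]=\mu[u],\qquad\|\mathcal X-\mu\|_1\le J:=2q(k+1).$$

*Proof.* Define $\mathcal R$ using the support of $\mu$. Let $C$ be the compact convex set of signed measures $c$ on $F$ with total mass zero and $|c(b)|\le2q$ for all $b$. For $c\in C$, the measure $\mu-c$ is nonnegative and has the same mass as $\mu$.

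There is a unique signed measure $e(c)$ on $F$ with

$$e(c)[u]=\mathcal R(\mu-c)[u]-(\mu-c)[u].$$

It depends continuously on $c$. Its mass is zero because the first coordinate of $u$ is one. Its entries are at most $2q$ in absolute value, by (4) and the spanner property. Brouwer's theorem therefore gives $c\in C$ with $e(c)=c$. Take $\mathcal X=\mathcal R(\mu-c)$. Then $\mathcal X[u]=\mu[u]$ and $\|\mathcal X-\mu\|_1\le2q+2qk$. ∎

**Proof of Theorem 2.1.** Put $u=(1,\varphi)$ and $k=m+1$. We prove two claims:

- (a) for every $x\in D$, the vector $u(x)$ is not in the span of $\{u(y):\|y-x\|>\delta\}$;
- (b) the span of $u(D)$ has dimension at most $m$.

If (a) fails, there is a signed measure $c$ with $c[u]=0$ and $c(x)=1$, all of whose other support points are farther than $\delta$ from $x$. If (b) fails, there is a signed measure $c$ with $c[u]=(1,0)$.

Suppose first that $\varphi$ is rational-valued. In either case $c$ solves a finite rational linear system, so we may take it rational. Clear denominators and take the positive and negative parts. They are multisets with the same $\varphi$-sum. In case (a), one contains $x$ and the other has no point within $\delta$ of $x$. In case (b), their cardinalities differ, and we may add a common element to make both nonempty. Both cases contradict $\delta$-injectivity.

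Suppose now that $\varphi$ is continuous and $D$ is path-connected. Let $F$ be a spanner for $u$ and put $q=|F\cup\operatorname{supp}c|$. For a positive integer $N$ set

$$\mu=2q\,1_F+N\lceil c^-\rceil,\qquad\nu=\mu+Nc,$$

where $c^-$ is the negative part of $c$ and the ceiling is taken pointwise. Both measures have integer mass and dominate $2q\,1_F$. Lemma B.1 turns them into multisets $\mathcal X,\mathcal Y$ with the same $\varphi$-sum.

In case (b), their cardinalities differ by $N$. In case (a), $\mathcal X$ has at most $2qk+J$ elements within $\delta$ of $x$, while $\mathcal Y$ has at least $N-J$ copies of $x$. For large $N$ they are not $\delta$-close. This proves both claims.

By (a), for each $x$ there is a linear functional $\lambda_x$ with $\lambda_x(u(x))=1$ and $\lambda_x(u(y))=0$ whenever $\|x-y\|>\delta$. By (b), the matrix $M(x,y)=\lambda_x(u(y))$ has rank at most $m$. Theorem 2.2 gives (2). ∎

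**Proof of Proposition 3.1.** Let $Y$ consist of the $q$ separated points, and let $\mathtt f$ be the given map. The signed measures $v$ on $Y$ with mass zero and $\|v\|_1=2n$ form a symmetric $(q-2)$-sphere. If $m\le q-2$, the Borsuk–Ulam theorem applied to $v\mapsto\mathtt f(\mathcal R(v^+))$ gives a $v$ with

$$\mathtt f(\mathcal R(v^+))=\mathtt f(\mathcal R(v^-)).$$

Since $n>2(q-1)$, every bijection between these multisets pairs a point of $\operatorname{supp}v^+$ with a point of $\operatorname{supp}v^-$. Their distance exceeds $\delta$, a contradiction.

For the last assertion, take a maximal set of unit vectors at pairwise distances above $\delta$. The spherical caps $\{x:\langle x,y\rangle\ge h\}$ around them, with $h=1-\delta^2/2>0$, cover the sphere. By the standard cap estimate, each has normalized measure at most $e^{-h^2d/2}$. ∎

## C Proof of Theorem 3.1

Put $\ell=\lfloor d/r\rfloor$ and $X=\{0,\dots,r\}^\ell$. Replace each letter by a vertex of a regular simplex of circumradius one centered at the origin of $\mathbb R^r$, and divide by $\sqrt\ell$. This embeds $X$ in $D$ with

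$$\|x-y\|^2=\delta_r^2\,d_H(x,y)/\ell,$$

where $d_H$ is Hamming distance. Call $x,y\in X$ *far* if $d_H(x,y)>(1-\gamma)\ell$, or equivalently $\|x-y\|>\delta$.

Let $k=m+1$ and $\varepsilon=2ke^{-\gamma^2\ell/2}$. We assume $r\varepsilon<1$ and construct a collision.

Given a map $u$ with at most $k$ coordinates, say that a set $S$ *masks* $x$ if $u(x)=\sum_{y\in S}c_yu(y)$ with all $|c_y|\le2^\ell$. The next lemma uses the polynomial from the algebraic proof of Kleitman's diameter theorem [19].

**Lemma C.1.** Let $C\subset X$ be a product of $\ell$ two-element sets, and let $R\subset C$. All but at most $\varepsilon2^\ell$ points $x\in R$ are masked by the points of $R$ that are far from $x$.

*Proof.* Identify $C$ with $\{0,1\}^\ell$. For each exceptional $x$, strict separation from a compact convex set gives a linear functional $\lambda_x$ with

$$\lambda_x(u(x))>2^\ell\sum_{y\in R\text{ far from }x}|\lambda_x(u(y))|. \tag{5}$$

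Let $E$ be the set of exceptional points of one parity. Put $s=\lfloor(1-\gamma)\ell/2\rfloor$ and

$$G(x,y)=\prod_{j=1}^s\Big(1-\frac{d_H(x,y)}{2j}\Big),\qquad x,y\in E.$$

Then $G(x,x)=1$. If $d_H(x,y)=2h>0$, we have $|G(x,y)|=\binom{h-1}s\le2^\ell$, and this is zero unless $x$ and $y$ are far. By (5), the matrix with entries $\lambda_x(u(y))G(x,y)$ is strictly diagonally dominant. Hence $|E|\le k\operatorname{rank}G$.

Each row of $G$ is a polynomial of degree at most $s$ on $\{0,1\}^\ell$. Hoeffding's inequality gives

$$\operatorname{rank}G\le\sum_{i\le s}\binom\ell i\le2^\ell e^{-\gamma^2\ell/2}.$$

Adding the bounds for the two parities proves the lemma. ∎

A *box of side $a$* is a subset of $X$ that is a product of $\ell$ sets of size $a$.

**Lemma C.2.** Let $R$ be a subset of density $\theta$ in a box $Q$ of side $a\ge2$. There exist a box $Q'\subset Q$ of side $a-1$ and sets $S\subset R$ and $R'\subset R\cap Q'$ such that:

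1. every point of $S$ is far from every point of $Q'$;
2. $S$ masks every point of $R'$;
3. $R'$ has density at least $\theta-\varepsilon$ in $Q'$.

*Proof.* For $p\in Q$, let $Q_p$ consist of the points of $Q$ that differ from $p$ in every coordinate. Let $S_p=\{y\in R:d_H(y,p)<\gamma\ell\}$. Every point of $S_p$ is far from every point of $Q_p$.

Choose $p\in Q$ and then $x\in Q_p$ uniformly. Conditional on the cube $C=\prod_i\{p_i,x_i\}$, the point $x$ is uniform in $C$ and $p$ is its antipode. The points of $R\cap C$ that are far from $x$ all lie in $S_p$. By Lemma C.1 applied to $R\cap C$,

$$\Pr[x\in R\text{ and }S_p\text{ masks }x]\ge\theta-\varepsilon.$$

Fix a $p$ for which the conditional probability is at least this large. Take $Q'=Q_p$ and $S=S_p$, and let $R'$ be the set of points of $R\cap Q_p$ masked by $S$. ∎

We now build the input one round at a time. Each round adds a lighter cluster and adjusts the preceding cluster so that all earlier sums stay the same.

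**The weights.** Fix the following numbers in advance:

$$q=|X|+rk,\qquad J=2q(k+1),\qquad L_j=2qk^{r-j}\quad(1\le j\le r),$$

$$N_{r+1}=kL_1+2J+1,\qquad N_j=2^\ell|X|\,N_{j+1}\quad(1\le j\le r).$$

Let $n\ge|X|N_1+kL_1$ be any integer. Our assumption implies $k<2^\ell$, so this threshold is at most $C_r^{\,d}$ for a suitable $C_r$.

**The construction.** Start with $Q_0=R_0=X$. For $j=1,\dots,r$, having chosen $z_1,\dots,z_{j-1}$, define

$$u_j(x)=\big(1,\ \varphi_1(x),\ \dots,\ \varphi_j(x;z_1,\dots,z_{j-1})\big).$$

Apply Lemma C.2 to $Q_{j-1}$, $R_{j-1}$ and $u_j$, obtaining $Q_j,S_j,R_j$. Since $r\varepsilon<1$, the set $R_j$ is nonempty. So is $S_j$, because $u_j$ never vanishes. Let $F_j\subset D$ be a spanner for $u_j$, and put

$$\sigma_j=N_j1_{S_j},\qquad\beta_j=L_j1_{F_j}.$$

For $j=1$, set $\mu_1=\sigma_1+\beta_1+\omega$, where $\omega\ge0$ is supported on $S_1$ and brings the total mass to $n$.

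For $j\ge2$, every point of $S_j\subset R_{j-1}$ is masked by $S_{j-1}$ with respect to $u_{j-1}$. Together with the spanner property, this gives signed measures $\sigma'_j$ and $\beta'_j$ satisfying

$$\sigma_j'[u_{j-1}]=\sigma_j[u_{j-1}],\qquad|\sigma'_j|\le2^\ell|X|N_j1_{S_{j-1}}=\sigma_{j-1},$$

$$\beta_j'[u_{j-1}]=\beta_j[u_{j-1}],\qquad|\beta'_j|\le kL_j1_{F_{j-1}}=\beta_{j-1}.$$

Set $\mu_j=\mu_{j-1}+\sigma_j-\sigma_j'+\beta_j-\beta_j'$.

In both cases, finish the step by defining $z_j=\mu_j[\varphi_j(\,\cdot\,;z_1,\dots,z_{j-1})]$. By induction, $\mu_j[u_j]=(n,z_1,\dots,z_j)$. Moreover,

$$\mu_r=\Big(\omega+\sum_{j<r}(\sigma_j-\sigma'_{j+1})+\sigma_r\Big)+\Big(\sum_{j<r}(\beta_j-\beta'_{j+1})+\beta_r\Big), \tag{6}$$

and every summand is nonnegative.

**The collision.** The box $Q_r$ is a single point $x^*$, and $R_r=\{x^*\}$. This point is far from every point of $S_1\cup\dots\cup S_r$, which supports the first bracket of (6). The second bracket has the same mass as $\beta_1$, since $\beta_j'$ and $\beta_j$ have equal mass. Thus $\mu_r$ has mass at most $kL_1$ within distance $\delta$ of $x^*$.

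As $S_r$ masks $x^*$, there is a signed measure $\sigma'$ with $|\sigma'|\le\sigma_r$ and $\sigma'[u_r]=N_{r+1}u_r(x^*)$. Put

$$\nu=\mu_r-\sigma'+N_{r+1}1_{\{x^*\}}.$$

Then $\nu[u_r]=\mu_r[u_r]$ and $\nu(x^*)\ge N_{r+1}$. Both measures dominate $\beta_r=2q\,1_{F_r}$. Both are supported in $X\cup F_1\cup\dots\cup F_r$, which has at most $q$ points. Lemma B.1 gives multisets $\mathcal X,\mathcal Y$, within $\ell_1$-distance $J$ of $\mu_r,\nu$ respectively, such that

$$\mathcal X[u_r]=\mathcal Y[u_r]=(n,z_1,\dots,z_r).$$

Both have $n$ elements, and induction on the rounds shows that both produce the output $(z_1,\dots,z_r)$. However, $\mathcal X$ has at most $kL_1+J$ elements within $\delta$ of $x^*$, while $\mathcal Y$ has at least $N_{r+1}-J=kL_1+J+1$ copies of $x^*$. They are not $\delta$-close. ∎

## D Proofs of the upper bounds

Write $\mu\sim\nu$ if the two measures have equal mass and, for every finite set $A$,

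$$\mu(A)\le\nu(A^\delta)\quad\text{and}\quad\nu(A)\le\mu(A^\delta).$$

We use three facts. The relation is preserved under sums. It holds for any two measures of equal mass on a common set of diameter at most $\delta$. For multisets, it is equivalent to $\delta$-closeness by Hall's theorem.

**Proof of Proposition 2.1.** Let $\varphi=(\psi_1,\dots,\psi_m)$ be a continuous partition of unity subordinate to the cover. If $\mathcal X[\varphi]=\mathcal Y[\varphi]$, then $\psi_i\mathcal X\sim\psi_i\mathcal Y$ for every $i$. Summing gives $\mathcal X\sim\mathcal Y$. ∎

From now on the norm is Euclidean. Fix $0<\alpha<\alpha'<\delta$ and put $\rho_r=\alpha/\delta_r$. Implied constants may depend on $r,\alpha,\alpha',\delta$, but not on $d$.

An $r$-round aggregation function acts on measures by $z_j=\mu[\varphi_j(\,\cdot\,;z_1,\dots,z_{j-1})]$. Say that it *resolves* a set $E$ if any two measures on $E$ with the same output satisfy $\mu\sim\nu$.

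**Lemma D.1.** Let $E$ be the ball of radius $\rho_r$ centered at the origin. There exist a continuous $\phi:\mathbb R^d\to\mathbb R^q$, with $q=O(d)$, and $\eta>0$ with the following property. If probability measures $\mu,\sigma$ on $E$ satisfy $\|\mu[\phi]-\sigma[\phi]\|_\infty\le\eta$, then for every $x\in E$,

$$\mu\{y:\|x-y\|>\delta\}\ge\tfrac12\quad\Longrightarrow\quad\sigma\{y:\|x-y\|>\alpha'\}>\tfrac13 .$$

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\alpha'^2]$ and one on $[\delta^2,\infty)$. Put $\varepsilon=1/50$ and choose a polynomial $p$ within $\varepsilon$ of $\chi$ on $[0,4\rho_r^2]$. Since

$$\|x-y\|^2=\big\langle(\|x\|^2,1,-2x),\,(1,\|y\|^2,y)\big\rangle,$$

tensor powers give $p(\|x-y\|^2)=\langle a(x),b(y)\rangle$, where $a$ and $b$ have norm $O(1)$ on $E$.

Choose $\tau>0$, independent of $d$, so that moving $x$ and $y$ within $E$ by at most $2\tau$ each changes $\chi(\|x-y\|^2)$ by at most $\varepsilon$. Let $W\subset E$ be a $\tau$-net of size $e^{O(d)}$. The Johnson–Lindenstrauss lemma [20] gives a linear map $\Pi$ into $\mathbb R^q$, with $q=O(d)$, that preserves every $\langle a(v),b(w)\rangle$ for $v,w\in W$ to within $\varepsilon$.

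Take a continuous partition of unity $(\pi_w)_{w\in W}$ on $E$, with $\pi_w$ supported within $2\tau$ of $w$. Set $\phi(y)=\sum_w\pi_w(y)\Pi b(w)$, and extend $\phi$ to $\mathbb R^d$ by nearest-point projection onto $E$. If $v\in W$ is nearest to $x\in E$, then

$$\big|\langle\Pi a(v),\phi(y)\rangle-\chi(\|x-y\|^2)\big|\le3\varepsilon\qquad\text{for all }y\in E.$$

Choose $\eta$ so that $\eta\|\Pi a(v)\|_1\le\varepsilon$ for all $v\in W$. The integrals of $\chi(\|x-\cdot\|^2)$ against $\mu$ and $\sigma$ then differ by at most $7\varepsilon<1/6$, which proves the implication. ∎

**Lemma D.2.** Every ball of radius $\rho_r$ is resolved by a jointly continuous $r$-round aggregation function of width $O(d^{2r-2})$, with features defined on all of $\mathbb R^d$.

*Proof.* For $r=1$ the ball has diameter $\alpha$, and it suffices to output the mass. Let $r\ge2$, assume the lemma for $r-1$, and translate the ball $E$ to the origin.

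*Smaller balls.* If $x,y\in E$ and $\|x-y\|\ge\alpha$, then $\langle x,y\rangle\le\rho_r^2-\alpha^2/2=-\rho_r^2/r$. Therefore

$$\|x+y/r\|^2\le\rho_r^2(1-1/r^2)=\rho_{r-1}^2. \tag{7}$$

So the points of $E$ at distance at least $\alpha$ from a given $y\in E$ lie in a ball of radius $\rho_{r-1}$.

*The first round.* Output $(n,z)=\mu[(1,\phi)]$, with $\phi$ from Lemma D.1. To branch continuously on this output we use a colored cover, a standard device in dimension theory (compare [22]). For $c=0,\dots,q$, the cubes of color $c$ are

$$\eta\Big(v+\tfrac{c}{q+1}(1,\dots,1)+(0,1)^q\Big),\qquad v\in\mathbb Z^q.$$

Cubes of one color are disjoint. Together the cubes cover $\mathbb R^q$, because each coordinate of a point rules out at most one color. Retain the finitely many cubes $U$ that contain $\sigma_U[\phi]$ for some probability measure $\sigma_U$ on $E$, and fix one such measure for each. Define

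$$\theta_U(n,z)=n\cdot\operatorname{dist}(z/n,\mathbb R^q\setminus U)\quad\text{for }n>0,$$

and $\theta_U(n,z)=0$ for $n\le0$. This function is continuous, since $0\le\theta_U\le\eta|n|$.

*The pieces.* The $\varepsilon$-net theorem [21] states that, for a probability measure and a class of sets of VC dimension $v$, some $O(v)$ points of the support meet every set in the class of measure greater than $1/3$. Complements of closed balls have VC dimension $d+1$. Choose such points $y_{U,1},\dots,y_{U,N}\in E$ for $\sigma_U$, with $N=O(d)$, and put

$$a_{U,i}(x)=\max\{\|x-y_{U,i}\|-\alpha,\,0\},\qquad\psi_{U,i}=\frac{a_{U,i}}{\max\{\alpha'-\alpha,\ \sum_ja_{U,j}\}}.$$

Then $\Psi_U=\sum_i\psi_{U,i}$ is at most one, and equals one at any point farther than $\alpha'$ from some $y_{U,i}$. Suppose that $\mu$ is a measure on $E$ of mass $n>0$ with $\mu[\phi]/n\in U$. By Lemma D.1, for every $x\in E$,

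$$\mu\{y:\|x-y\|>\delta\}\ge n/2\quad\Longrightarrow\quad\Psi_U(x)=1. \tag{8}$$

By (7), the points of $E$ where $\psi_{U,i}>0$ lie in a ball of radius $\rho_{r-1}$. Let $\mathtt f^{U,i}$ resolve that ball in $r-1$ rounds, with features $\varphi^{U,i}_1,\dots,\varphi^{U,i}_{r-1}$. We take all these functions to be translates of one function, of width $w_{r-1}$.

*The remaining rounds.* Use one block of outputs for each color $c$ and index $i$. In round $j+1$, this block has the feature

$$\sum_{U\text{ of color }c}\theta_U(n,z)\,\psi_{U,i}(x)\,\varphi_j^{U,i}\big(x;z_2^{c,i},\dots,z_j^{c,i}\big),$$

where $z_2^{c,i},\dots,z_j^{c,i}$ are its own earlier outputs. The feature is jointly continuous. When $z/n\in U$ and $U$ has color $c$, only one term survives, and the block computes $\mathtt f^{U,i}(\theta_U\psi_{U,i}\mu)$. The total width is

$$w_r=(q+1)(1+Nw_{r-1})=O(d^{2r-2}).$$

*Correctness.* Suppose that measures $\mu,\nu$ on $E$ have the same output. They have the same mass $n$, which we may assume is positive. Choose a cube $U\ni z/n$. It is one of the retained cubes, and $\theta_U(n,z)>0$. The inductive hypothesis gives $\psi_{U,i}\mu\sim\psi_{U,i}\nu$ for all $i$, and hence $\Psi_U\mu\sim\Psi_U\nu$. Since $\Psi_U\le1$,

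$$\mu(A)\le\nu(A^\delta)\ \text{ and }\ \nu(A)\le\mu(A^\delta)\qquad\text{whenever }\Psi_U=1\text{ on }A. \tag{9}$$

We remove this restriction by a weighted version of the Bondy–Chvátal closure argument [23]. Suppose that $\mu(A)>\nu(A^\delta)$, where we may take $A\subset\operatorname{supp}\mu$. Put $A'=\operatorname{supp}\nu\setminus A^\delta$. Every point of $A$ is farther than $\delta$ from every point of $A'$, and

$$\mu(A)+\nu(A')>n.$$

If $\nu(A')\ge n/2$, then (8) applied to $\nu$ gives $\Psi_U=1$ on $A$, contradicting (9). Otherwise $\mu(A)>n/2$, and (8) applied to $\mu$ gives $\Psi_U=1$ on $A'$. Then (9) yields $\nu(A')\le\mu((A')^\delta)\le n-\mu(A)$, again a contradiction. The same argument applies with $\mu$ and $\nu$ exchanged, so $\mu\sim\nu$. ∎

**Proof of Theorem 3.2.** Apply Lemma D.2 with $\alpha=\delta_r$, so that $\rho_r=1$. ∎

**Proof of Corollary 3.2.** Fix $0<\alpha<\delta$. Rogers' bound [15], applied with a slightly smaller radius, covers $D$ by $O(d^{5/2}(\delta_r/\alpha)^d)$ open balls of radius $\rho_r$. Take a subordinate continuous partition of unity $(\psi_i)$, and run the functions of Lemma D.2 in parallel on the measures $\psi_i\mathcal X$. Equal outputs imply $\psi_i\mathcal X\sim\psi_i\mathcal Y$ for every $i$, and hence $\mathcal X\sim\mathcal Y$. The width is $O(d^{2r+1/2}(\delta_r/\alpha)^d)$. Since $\alpha<\delta$ was arbitrary, the corollary follows. ∎
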